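\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\sP}{\bm{s}_P}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Uc}{U^{\mathrm{cap}}}
\newcommand{\Uw}{U^{\mathrm{wt}}}
\newcommand{\Tc}{T^{\mathrm{cap}}}
\newcommand{\Tw}{T^{\mathrm{wt}}}
\newcommand{\ls}{\lambda_\star}

\title{\textbf{Optimal Kernel Stein Testing\\ under Privacy and Data Corruption}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax separation rate of goodness-of-fit testing over Sobolev balls in the score metric $\|(\nabla\log p-\nabla\log q)\,q\|_{L^2}$. The upper and lower bounds agree up to constants, jointly in the sample size, both error probabilities, both differential privacy parameters, and the number of adversarially corrupted observations. Without constraints the rate is $N^{-2s/(4s+4+d)}$, which at least doubles the exponent in the guarantee $N^{-s/(4s+5d)}$ of Schrab (2025). The optimal test is a kernel Stein test that runs in linear time, evaluates the score only at the data, and has finite-sample level. The score may be unbounded, subject to a moment condition whose order is sharp, and the exact cost of adapting to the smoothness is found. The same construction gives the minimax $L^2$ rates of two-sample and independence testing under corruption.
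\end{abstract}

Many models have a density $p$ that is known only up to a normalising constant. The score $\nabla\log p$ does not involve this constant, and the Kernel Stein Discrepancy (KSD) of \citet{chw16} and \citet{liu16} uses it to test whether $N$ observations with density $q$ on $\R^d$ fit the model. \citet{schrab25} studies this test together with the MMD two-sample and HSIC independence tests. For a bounded score, and for $\psi=(\nabla\log p-\nabla\log q)\,q$ of Sobolev smoothness $s$, Section 6.3 of that paper guarantees power $1-\beta$ at nominal level $\alpha$ when
\begin{equation}\label{eq:old}
\|\psi\|_2~\gtrsim~\left(\frac{\log(1/\alpha)\log(1/\beta)}{\sqrt N}\right)^{2s/(4s+5d)}.
\end{equation}
Its Section 7 asks for a better upper bound and for a lower bound (Problem 5), for private and robust KSD tests (Problem 8), and for $L^2$ rates under corruption (Problem 4).

We answer these three questions in the $L^2$ metrics. The main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by the minimax rate under any combination of the privacy and robustness constraints. Table \ref{tab} compares the two.

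Sections \ref{sec:def} and \ref{sec:constraints} set up the problem and the constraints. Section \ref{sec:test} builds one test for all three frameworks. Section \ref{sec:gof} contains the goodness-of-fit results, and Section \ref{sec:two} those for two-sample and independence testing. Section \ref{sec:open} lists what remains open. Complete proofs are in Appendix \ref{app}.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the norm of $L^a(\R^d)$. The relations $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants, also written $c$ and $C$. These may depend on $d$, on the parameters $s,R,L,M,\nu$ of the class of alternatives and, in lower bounds only, on the model. Unless stated otherwise, they do not depend on $N$, on the error probabilities, or on the constraints.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
& \citet{schrab25} & This paper (minimax)\\
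\midrule
Standard & $N^{-s/(4s+5d)}$ & $\rho_0=N^{-2s/(4s+4+d)}$\\
All $\alpha,\beta$ & Equation \eqref{eq:old} & $(\sqrt t/N)^{2s/(4s+4+d)}+(t/N)^{s/(2s+2)}$\\
Linear time & no vanishing rate & $\rho_0$\\
Unknown $s$ & $(N/\log\log N)^{-s/(4s+5d)}$ & $(N/\sqrt{\log\log N})^{-2s/(4s+4+d)}$\\
Private, robust & open & $\rho_0+(m/N)^{\max\{\frac{2s}{2s+2+d},\frac{s}{2s+2}\}}+(\sqrt m/N)^{\frac{2s}{2s+2+d}}$\\
\bottomrule
\end{tabular}
\caption{Separation rates in the score metric for bounded densities. The errors $\alpha,\beta$ are fixed except in the second row. The confidence parameter $t$ and the budget $m$ are defined in \eqref{eq:t} and \eqref{eq:m}.}
\label{tab}
\end{table}

\section{Hypothesis testing}\label{sec:def}

\paragraph{Level and power.}
A test is a measurable map $\Phi$ from datasets to $[0,1]$, giving the probability of rejection. It has level $\alpha$ if $\E\,\Phi(\X)\le\alpha$ whenever the dataset $\X$ follows the null. It has power $1-\beta$ against an alternative if $\E\,\Phi(\X)\ge1-\beta$ under that alternative. Both requirements are non-asymptotic. We take $\alpha,\beta\in(0,1/8]$ and set
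\begin{equation}\label{eq:t}
t=\log\big(2/\min(\alpha,\beta)\big).
\end{equation}

\paragraph{Sobolev regularity.}
In each framework a function $\psi$, possibly vector-valued, vanishes exactly under the null. For given $s,R>0$, alternatives satisfy $\psi\in L^2$ and $[\psi]_s\le R$, where
\[
[f]_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\widehat f(\xi)|^2\,\dd\xi,\qquad \widehat f(\xi)=\int f(x)e^{-i\xi^\top x}\,\dd x .
\]
\citet{schrab25} takes $R=1$ and also requires $\psi\in L^1$. Our upper bounds do not need this requirement, and the alternatives in our lower bounds satisfy it.

\section{Testing constraints: efficiency, privacy \& robustness}\label{sec:constraints}

\paragraph{Computational efficiency.}
\citet{schrab25} reduces the running time by using incomplete U-statistics, at a cost in the rate. Other approaches are the finite sets of Stein features of \citet{jit17} and, for the MMD, the subquadratic minimax test of \citet{choi26}. We use a kernel that vanishes unless both arguments lie in the same cell of a grid. The complete U-statistic then takes $O(N)$ arithmetic and hash-table operations per bandwidth.

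\paragraph{Differential privacy.}
Let $\dH$ be the Hamming distance between datasets. For $\varepsilon>0$ and $\delta\in[0,1)$, a test is $(\varepsilon,\delta)$-differentially private if $\Phi(x)\le e^\varepsilon\Phi(x')+\delta$ whenever $\dH(x,x')\le1$, and the same holds for $1-\Phi$. With $\delta_\varepsilon=\delta/(e^\varepsilon-1)$, these conditions read
\begin{equation}\label{eq:dp}
\Phi(x)+\delta_\varepsilon\le e^\varepsilon\big(\Phi(x')+\delta_\varepsilon\big),\qquad
1-\Phi(x)+\delta_\varepsilon\le e^\varepsilon\big(1-\Phi(x')+\delta_\varepsilon\big).
\end{equation}
The private kernel tests of \citet{ks23} rely on permutations, which are not available for goodness of fit. \citet{kim26} finds the private minimax rate of two-sample testing for H\"older densities in the $L^1$ metric, with $\delta=0$ and fixed errors.

\paragraph{Robustness to data corruption.}
Let $r\ge0$ be an integer. A test is robust to $r$ corruptions if its level and power requirements still hold when $\X$ is replaced by any random dataset $\widetilde\X$ with $\dH(\X,\widetilde\X)\le r$ almost surely. In particular, the adversary may see $\X$. This is the model of \citet{sk24}, who treat the MMD and HSIC metrics. \citet{asz21} treat discrete distributions. \citet{lb24} robustify the KSD test by enlarging the null to a KSD ball.

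\paragraph{Minimax separation.}
We write $\rho^*$ for the infimum of all $\rho>0$ for which some test satisfies the constraints, has level $\alpha$, and has power $1-\beta$ against every alternative in the class with $\|\psi\|_2\ge\rho$. Running time is not restricted in this definition. Privacy and robustness enter the rates through a single budget,
\begin{equation}\label{eq:m}
m=1+r+H,\qquad H=\frac1\varepsilon\log\frac{1/2+\delta_\varepsilon}{e^{-t}+\delta_\varepsilon},
\end{equation}
with $H=0$ if privacy is not required. For $\delta=0$ we have $H\asymp t/\varepsilon$. For fixed errors and $\varepsilon\le1$ we have $H\asymp1/(\varepsilon+\delta)$. We assume throughout that $N\ge\max(4,t,m)$; the rates are already of constant order when $t$ or $m$ reaches $N$.

Let $\gamma=1$ for goodness-of-fit testing and $\gamma=0$ in the other two frameworks, and put $\sigma=s+\gamma$. The critical bandwidth is
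\begin{equation}\label{eq:ls}
\ls=\max\left\{\Big(\frac{\sqrt t}{N}\Big)^{\frac{2}{4\sigma+d}},\ \Big(\frac tN\Big)^{\frac1{2\sigma}},\ \Big(\frac mN\Big)^{\frac{2}{2\sigma+\min(d,2\sigma)}},\ \Big(\frac{\sqrt m}{N}\Big)^{\frac2{2\sigma+d}}\right\}\le1 .
\end{equation}

\section{Adaptive method: cell statistics and kernel pooling}\label{sec:test}

\paragraph{Cell statistics.}
For a bandwidth $\lambda\in(0,1]$, partition $\R^d$ into the cells $I_j=\lambda(j+[0,1)^d)$, $j\in\mathbb Z^d$. Each framework will convert the data into i.i.d.\ pairs $(J_i,G_i)$, $i\le N$. The label $J_i$ indexes a cell, and the mark $G_i$ is a scalar or a vector of $\R^d$ with $|G_i|\le1$. One observation affects at most one pair. Define
\[
n_j=\#\{i:J_i=j\},\qquad S_j=\sum_{i:J_i=j}G_i,\qquad U_j=|S_j|^2-\sum_{i:J_i=j}|G_i|^2,\qquad U=\sum_jU_j .
\]
One observation can change $U$ by an amount of order $N$. We therefore use a capped and a weighted version,
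\[
\Uc_b=\sum_j\min(|S_j|^2,b^2)-\sum_i|G_i|^2,\qquad
\Uw_\Delta=\sum_{j:n_j>0}\min(1,\Delta/n_j)\,U_j .
\]
The first will give the optimal rate when $d\le2\sigma$, and the second when $d>2\sigma$. Dividing by cell counts is an idea of \citet{chan14}.

\paragraph{Thresholds.}
The test uses a density bound $M\le\infty$ and a moment order $\nu\le\infty$, both specified by the framework, with the convention $\lambda^\infty=0$. For a finite set $\Lambda\subset(0,1]$ of bandwidths, put $t_\Lambda=t+\log|\Lambda|$, $u=t_\Lambda+\log N$, and
\[
\tau_\lambda=N\sqrt{t_\Lambda\lambda^d}+uN\lambda^d+N^2\lambda^{2\nu},\qquad
b^2=C_0(\tau_\lambda+u^2+m^2),\qquad \Delta=MN\lambda^d+2 .
\]
The constant $C_0\ge400$ is fixed in Appendix \ref{app:upper}, and does not depend on $s$ or $R$. For each $\lambda\in\Lambda$, let
\[
\Tc_\lambda=\frac15\left(\max\Big\{\max_j|S_j|,\ \frac{\Uc_b}{b}\Big\}-\frac b2\right),\qquad
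\Tw_\lambda=\frac{\Uw_\Delta-C_0(\tau_\lambda+u)}{6\Delta}.
\]

\paragraph{Kernel pooling and decision.}
Let $T$ be the maximum of all $\Tc_\lambda$ and $\Tw_\lambda$, omitting the latter if $M=\infty$. The \emph{cell test} rejects with probability $F(T-r)$. Without privacy, $F(x)=\bm1(x>0)$. With privacy,
\[
F(x)=\begin{cases}
e^{-t},&x\le0,\\
(e^{-t}+\delta_\varepsilon)e^{\varepsilon x}-\delta_\varepsilon,&0\le x\le H,\\
1-F(2H-x),&x>H,
\end{cases}
\]
which is continuous because $F(H)=1/2$. The shift by $r$ follows \citet{sk24}, and $F$ is a variant of the randomisation of \citet{as18}. One observation changes $T$ by at most $1$, so the amount of randomisation does not grow with $|\Lambda|$. When $s$ is unknown we use
\[
\Lambda_N=\big\{2^{-\ell}:\ell=0,\dots,\lceil(2/d)\log_2N\rceil\big\}.
\]

\section{Goodness-of-fit testing}\label{sec:gof}

\subsection{Framework and Stein marks}

\paragraph{Framework.}
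The model $P$ has a positive $C^1$ density $p$ on $\R^d$, with score $\sP=\nabla\log p$. We observe $X_1,\dots,X_N$ i.i.d.\ from a distribution $Q$ with density $q$, and test $Q=P$. Departures are measured by
\[
\psi=\sP\,q-\nabla q=(\nabla\log p-\nabla\log q)\,q,
\]
where $\nabla q$ is a distributional derivative. Given $L\in(0,\infty)$, $M\in(0,\infty]$ and $\nu\in[1,\infty]$, the class consists of all densities with
\begin{equation}\label{eq:class}
\psi\in L^2,\qquad[\psi]_s\le R,\qquad\|q\|_\infty\le M,\qquad\|\sP\|_{L^\nu(Q)}\le L .
\end{equation}
We assume that $p$ belongs to this class. The bounded-score setting of \eqref{eq:old} is $\nu=\infty$. The lower bounds, and only these, use one more condition.
\begin{itemize}
\item[(S)] The density $p$ is $C^\infty$ on some open ball, $\|p\|_\infty\le M/2$, and $\|\sP\|_{L^\nu(P)}\le L/2$.
\end{itemize}

\paragraph{Stein marks.}
Let $\phi(y)=\prod_{l=1}^d2\sin^2(\pi y_l)$ and $c_\phi=2^dL+\|\nabla\phi\|_\infty$. Write $\mathrm{clip}$ for the projection onto the centred ball of radius $L$. The label $J_i$ is the cell of $X_i$, and
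\begin{equation}\label{eq:mark}
G_i=c_\phi^{-1}\Big(\phi(X_i/\lambda)\,\mathrm{clip}\big(\lambda\sP(X_i)\big)+(\nabla\phi)(X_i/\lambda)\Big).
\end{equation}
The functions $\phi_j=\phi(\cdot/\lambda)\bm1_{I_j}$ are $C^1$. When no clipping occurs, as for $\nu=\infty$, the statistic $U$ is a multiple of the KSD U-statistic with kernel $\sum_j\phi_j(x)\phi_j(y)$. Apart from the constants $L,M,\nu$, the test uses the model only through $\sP(X_1),\dots,\sP(X_N)$.

\subsection{Uniform power against alternatives separated in L2 metric}

\begin{theorem}[Minimax rate]\label{thm:main}
Let $s>0$, $M<\infty$ and $\nu\ge s+1+d/2$. For every model satisfying {\rm(S)},
\begin{equation}\label{eq:main}
\rho^*~\asymp~\ls^s~\asymp~
\Big(\frac{\sqrt t}{N}\Big)^{\frac{2s}{4s+4+d}}
+\Big(\frac tN\Big)^{\frac{s}{2s+2}}
+\Big(\frac mN\Big)^{\max\left\{\frac{2s}{2s+2+d},\,\frac{s}{2s+2}\right\}}
+\Big(\frac{\sqrt m}{N}\Big)^{\frac{2s}{2s+2+d}}.
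\end{equation}
The cell test with $\Lambda=\{\ls\}$ attains the upper bound, whether or not {\rm(S)} holds.
\end{theorem}

\paragraph{Standard testing.}
For $m=1$ only the first two terms matter. At fixed errors the rate is $N^{-2s/(4s+4+d)}$. As $4+d\le5d$, the exponent is at least twice that of \eqref{eq:old}. It is also the exponent of Gaussian signal detection in an inverse problem of degree one \citep{iss12}, which reflects the derivative in $\psi$. The second term takes over at $t=N^{d/(2s+2+d)}$. Two confidence regimes of this kind are known for total variation separation \citep{dgpp18,ghp23}.

Earlier power analyses of kernel goodness-of-fit tests use other metrics: the $\chi^2$-divergence under a spectral condition \citep{hsb26}, or $\|p-q\|_2$ \citep{sgg22,hs26}. The exponent of Theorem \ref{thm:main} is also reached by the wild bootstrap test behind \eqref{eq:old}, so at fixed errors the loss in \eqref{eq:old} comes from the analysis.

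\begin{proposition}[Wild bootstrap]\label{prop:wild}
Let $\nu=\infty$ and $M\le\infty$. Let $\mathsf K$ be a positive definite, integrable, $C^2$ function with $\int\mathsf K>0$, whose derivatives of order at most two lie in $L^2$. Consider the KSD U-statistic with kernel $\lambda^{-d}\mathsf K((x-y)/\lambda)$ and $\lambda=N^{-2/(4s+4+d)}$, calibrated by $B\ge2/\alpha$ Rademacher wild bootstrap statistics. This test has power $1-\beta$ when $\|\psi\|_2\ge C_{\alpha,\beta}N^{-2s/(4s+4+d)}$.
\end{proposition}

This covers the Gaussian kernel and every integrable inverse multiquadric kernel.

\paragraph{Efficient testing.}
The lower bound in \eqref{eq:main} applies to tests with full knowledge of $p$ and unlimited computation. The upper bound needs linear time and $N$ score evaluations. These two restrictions therefore cost only a constant factor.

\paragraph{Private and robust testing.}
The third term of \eqref{eq:main} comes from alternatives at total variation distance of order $m/N$ from the model. The fourth comes from alternatives that oscillate on a fine grid, where the evidence lies in pairs of observations sharing a cell. At fixed errors, privacy and robustness leave the rate unchanged if and only if
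\[
m~\lesssim~N^{\,\mathrm{median}(2s+2,\ d,\ 4s+4)/(4s+4+d)} .
\]

\paragraph{Kernel adaptivity.}
Not knowing $s$ affects the first term only.

\begin{theorem}[Unknown smoothness]\label{thm:adapt}
Let $M<\infty$. The cell test with $\Lambda=\Lambda_N$ does not depend on $s$ or $R$. For all $R>0$ and $0<s\le\nu-1-d/2$, it attains the rate \eqref{eq:main} with $\sqrt t$ replaced by $\sqrt{t+\log\log N}$ in the first term.

Conversely, assume {\rm(S)} and fix $0<s_0<s_1$. There is $c>0$ such that, for large $N$, no level $\alpha$ test has power $1-\beta$ at separation $c(\sqrt{\log\log N}/N)^{2s/(4\sigma+d)}$ for all $s\in[s_0,s_1]$ at once.
\end{theorem}

The factor $\sqrt{\log\log N}$ is that of \citet{spok96} and \citet{ing00}. \citet{kim26} shows, for private two-sample testing, that it spares the privacy terms.

\paragraph{Unbounded densities.}
The bound on $q$ can be dropped. Write $\bar m=\max(m,t)$.

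\begin{theorem}[No density bound]\label{thm:unb}
Let $M=\infty$, $\nu\ge s+1+d/2$ and $\nu>d$. Then
\[
\rho^*~\lesssim~\ls^s+(\bar m/N)^{2s/(2s+2+d)},
\]
and a cell test attains this bound. Under {\rm(S)}, the matching lower bound holds if $\beta\le\alpha$ or $d\le2s+2$.
\end{theorem}

At fixed errors the standard rate is unchanged. For $d>2s+2$, a large budget $m$ costs polynomially more than it does for bounded densities.

\paragraph{Unbounded scores.}
The moment order $s+1+d/2$ in Theorem \ref{thm:main} cannot be lowered, even for a Gaussian model.

\begin{theorem}[Gaussian model]\label{thm:gauss}
Let $P=\mathcal N(0,I)$, $s\ge d/2$, $M<\infty$, $1\le\nu<\infty$ and $\beta\le\alpha$, and assume {\rm(S)}. Then
\[
\rho^*~\asymp~\ls^s+(\bar m/N)^{(1-1/\nu)\,2s/(2s+d)} .
\]
\end{theorem}

The new term is at most $\ls^s$ when $\nu\ge s+1+d/2$. For every smaller $\nu$ it is of larger order than $\ls^s$ when the errors are fixed and $m=N^a$ with $a<1$ close to $1$. For $\nu=1$ the rate is constant. Thus \eqref{eq:old} has no extension to Gaussian models without a tail condition on $q$.

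\section{Two-sample and independence testing}\label{sec:two}

\subsection{Frameworks and marks}

In both frameworks $\gamma=0$, $\nu=\infty$ and $2\le M<\infty$. The marks $G_i$ are independent Rademacher signs drawn by the test, and $J_i$ is the cell of a point $Z_i$.

\paragraph{Two-sample testing.}
The independent samples $(X_i)$ and $(Y_i)$ have densities $p,q\le M$ on $\R^d$. The smaller sample has size $N$, and $\psi=p-q$. Take $Z_i=X_i$ if $G_i=1$, and $Z_i=Y_i$ otherwise.

\paragraph{Independence testing.}
The $N$ pairs $(X_i,Y_i)$ have a density $p_{xy}$ on a product space of total dimension $d$. We assume $p_{xy}\le M$ and $p_x\otimes p_y\le M$, and set $\psi=p_{xy}-p_x\otimes p_y$. Take $Z_i=(X_{2i-1},Y_{2i-1})$ if $G_i=1$, and $Z_i=(X_{2i-1},Y_{2i})$ otherwise. The cell test is run with $\lfloor N/2\rfloor$ in place of $N$, which affects only constants.

\subsection{Uniform power against alternatives separated in L2 metric}

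\begin{theorem}[Robust rates]\label{thm:two}
In both frameworks, for every $s>0$, with $r$ corruptions and no privacy constraint,
\[
\rho^*~\asymp~\Big(\frac{\sqrt t}{N}\Big)^{\frac{2s}{4s+d}}+\sqrt{\frac tN}
+\Big(\frac{1+r}{N}\Big)^{\max\left\{\frac{2s}{2s+d},\,\frac12\right\}}
+\Big(\frac{\sqrt{1+r}}{N}\Big)^{\frac{2s}{2s+d}}.
\]
Both parts of Theorem \ref{thm:adapt} carry over to this rate, with $\sigma=s$.
\end{theorem}

The point of this result is the dependence on $r$. For $r=0$ and fixed errors it gives the known rate $N^{-2s/(4s+d)}$ \citep{alb22,mmdagg23}.

\section{Open problems for future work}\label{sec:open}

\begin{enumerate}
\item The lower bounds of Theorem \ref{thm:unb} (for $d>2s+2$) and Theorem \ref{thm:gauss} assume $\beta\le\alpha$. We do not determine these two rates when $\alpha$ is much smaller than $\beta$.
\item The thresholds of the cell test come from concentration inequalities and are conservative. A tighter calibration with finite-sample level would matter in practice.
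\item The sharp constants in \eqref{eq:main}, and their dependence on $d$, are not determined here.
\end{enumerate}

\appendix
\section{Proofs}\label{app}

Appendices \ref{app:conc}--\ref{app:upper} prove the upper bounds of Theorems \ref{thm:main}, \ref{thm:adapt}, \ref{thm:unb} and \ref{thm:two}. Appendices \ref{app:lower}--\ref{app:spike} prove their lower bounds, together with Theorem \ref{thm:gauss}. Appendix \ref{app:wild} proves Proposition \ref{prop:wild}. At a given bandwidth, and for uncorrupted data, we write
\[
q_j=\PP(J_1=j),\qquad\theta_j=\E[G_1\bm1(J_1=j)],\qquad D^2=N^2\sum_j|\theta_j|^2 .
\]

\subsection{Concentration of the cell statistics}\label{app:conc}

Besides the inequalities of Hoeffding and Bernstein, we use two published results.
\begin{itemize}
\item \emph{Hanson--Wright} \citep[Theorem 1.1]{rv13}. Let $Y_i$ be independent, centred and bounded by $2$ in absolute value, and let $W$ have zero diagonal. With probability at least $1-2e^{-x}$, we have $|\sum W_{ii'}Y_iY_{i'}|\le C(\sqrt x\|W\|_{\rm F}+x\|W\|_{\rm op})$.
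\item \emph{Self-bounding functions} \citep{mr06}. Let $Y\ge0$ be a function of $N$ independent variables, and $Y_i$ a function of all but the $i$-th. If $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le2Y$, then $\PP(|Y-\E Y|\ge y)\le2\exp\big(-y^2/(4\E Y+4y)\big)$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Let $N\ge2$, $x\ge1$, $\mu\ge N\max_jq_j$ and $v\ge N^2\sum_jq_j^2$. Each of the following holds with probability at least $1-e^{-x}$, with $C$ depending only on $d$.
\begin{itemize}
\item[(a)] For a given $\Delta\ge\mu+2$, and $\mathcal E=\sqrt{xv}+x\Delta$,
\[
D^2/16-C\mathcal E~\le~\Uw_\Delta~\le~3D^2+C\mathcal E .
\]
\item[(b)] For $y=x+\log N$ and $\mathcal E=\sqrt{xv}+y\mu+y^2$, the same two bounds hold for $U$, and $\max_j|S_j|^2\le3D^2+C\mathcal E$.
\end{itemize}
\end{lemma}

\begin{proof}
A failure probability of $Ce^{-x}$ suffices, since $x$ can be increased by a constant.

(a) Let $\eta_j=\theta_j/q_j$ for $q_j>0$, so that $|\eta_j|\le1$, and let $\bar G_i=G_i-\eta_{J_i}$. Set $W_{ii'}=\min(1,\Delta/n_{J_i})$ if $i\ne i'$ and $J_i=J_{i'}$, and $W_{ii'}=0$ otherwise. The row sums $W_i$ are at most $\Delta$, so $\|W\|_{\rm op}\le\Delta$. With $f(n)=(n-1)\min(n,\Delta)$, put
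\[
Z=\sum_iW_i|\eta_{J_i}|^2=\sum_j|\eta_j|^2f(n_j),\qquad Z'=\sum_iW_i=\sum_jf(n_j)\ge\|W\|_{\rm F}^2 .
\]
Then
\[
\Uw_\Delta=Z+2\sum_iW_i\,\eta_{J_i}^\top\bar G_i+\sum_{i,i'}W_{ii'}\bar G_i^\top\bar G_{i'} .
\]
Given the labels, the $\bar G_i$ are independent, centred and bounded by $2$. Also $\sum_iW_i^2|\eta_{J_i}|^2\le\Delta Z$. Apply Hoeffding's inequality to the linear term, and the Hanson--Wright inequality to each coordinate of the quadratic term. Outside an event of probability $Ce^{-x}$,
\begin{equation}\label{eq:UZ}
|\Uw_\Delta-Z|\le C\big(\sqrt{x\Delta Z}+\sqrt{xZ'}+x\Delta\big)\le Z/2+C\big(\sqrt{xZ'}+x\Delta\big).
\end{equation}

The function $f$ is nondecreasing on the nonnegative integers, and $f(n)/(n(n-1))$ is nonincreasing for $n\ge2$. Hence $0\le f(n)-f(n-1)\le2f(n)/n\le2\Delta$ for $n\ge1$. Deleting one observation therefore lowers $Z$ by at most $2\Delta$, and these $N$ decrements sum to at most $2Z$. The same is true of $Z'$. The self-bounding inequality, applied to $Z/(2\Delta)$ and $Z'/(2\Delta)$, gives
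\begin{equation}\label{eq:Z}
|Z-\E Z|\le\E Z/2+Cx\Delta,\qquad Z'\le2\E Z'+Cx\Delta
\end{equation}
outside an event of probability $4e^{-x}$.

We have $\E Z'\le\sum_j\E\,n_j(n_j-1)\le v$. With $B_j\sim\mathrm{Bin}(N-2,q_j)$,
\[
\E Z=N(N-1)\sum_j|\theta_j|^2\,\E\min\Big(1,\frac{\Delta}{2+B_j}\Big).
\]
The minimum is at least $\Delta/(\Delta+2+B_j)$, whose mean is at least $1/2$ by Jensen's inequality. So $D^2/4\le\E Z\le D^2$. Combining this with \eqref{eq:UZ} and \eqref{eq:Z} proves (a).

(b) If $|S_j|>1+z$ for some $z>0$, then cell $j$ contains an observation, and the sum without that observation has norm above $z$. Let $S_j'$ be the sum computed from $N-1$ observations. A union bound over the observation and its cell gives
\[
\PP\big(\max_j|S_j|>1+z\big)\le N\sum_jq_j\,\PP(|S_j'|>z).
\]
Now $|\E S_j'|\le D$, and each coordinate of $S_j'$ is a sum of bounded independent terms with total variance at most $\mu$. By Bernstein's inequality, $\max_j|S_j|\le D+C(\sqrt{y\mu}+y)$ outside an event of probability $Ce^{-x}$. The same argument with all marks equal to $1$ gives $\max_jn_j\le\Delta:=C(\mu+y)$. On that event $U=\Uw_\Delta$, and (a) applies.
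\end{proof}

\subsection{Signal and cell probabilities}\label{app:signal}

The next lemma shows that one coefficient per cell suffices at every smoothness. \citet{aps18} prove a version for histograms of H\"older functions.

\begin{lemma}\label{lem:bin}
Let $\phi$ be bounded and $\mathbb Z^d$-periodic with integral $1$ over $[0,1)^d$, and let $\phi_j=\phi(\cdot/\lambda)\bm1_{I_j}$. For $f\in L^2$,
\[
\Big(\lambda^{-d}\sum_j\Big|\int\phi_jf\Big|^2\Big)^{1/2}~\ge~\tfrac12\|f\|_2-C\lambda^s[f]_s .
\]
\end{lemma}

\begin{proof}
The left side is $\|\Pi f\|_2$, where $\Pi f=\sum_j\lambda^{-d}(\int\phi_jf)\bm1_{I_j}$. The operator $\Pi$ has norm at most $A=\|\phi\|_\infty$, and it fixes functions that are constant on cells. Subtracting cell averages and using the Poincar\'e inequality on each cell gives
\[
\|g-\Pi g\|_2\le(1+A)(\lambda/\pi)\|\nabla g\|_2\qquad\text{for }g\in H^1.
\]
Write $f=f_0+f_1$, where $f_0$ retains the frequencies $|\xi|\le1/((1+A)\lambda)$. Then $\|f_0-\Pi f_0\|_2\le\|f_0\|_2/2$ and $\|f_1\|_2\le((1+A)\lambda)^s[f]_s$. Finally,
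\[
\|\Pi f\|_2\ge\tfrac12\|f_0\|_2-A\|f_1\|_2\ge\tfrac12\|f\|_2-(A+\tfrac12)\|f_1\|_2 .\qedhere
\]
\end{proof}

\paragraph{Size of the signal.}
For the Stein marks, $\phi_j$ is $C^1$ with compact support, so $\int\phi_j\psi=\E_Q[\phi_j\sP+\nabla\phi_j]$. Consequently
\begin{equation}\label{eq:clip}
\theta_j=\frac{\lambda}{c_\phi}\int\phi_j\psi+e_j,\qquad
\sum_j|e_j|\le\frac1L\,\E_Q\big(\lambda|\sP|-L\big)_+\le\lambda^\nu ,
\end{equation}
where we used $(z-L)_+\le L(z/L)^\nu$ for $z\ge0$ and finite $\nu$. For $\nu=\infty$ there is no clipping. In Section \ref{sec:two} we have $\theta_j=\frac12\int_{I_j}\psi$, and Lemma \ref{lem:bin} applies with $\phi=1$. Since $\nu\ge\sigma+d/2$, there is a constant $C_1$ such that, in all three frameworks,
\begin{equation}\label{eq:signal}
D\le N\lambda^\nu\ \text{ under the null},\qquad
D\gtrsim N\lambda^{\gamma+d/2}\|\psi\|_2\ \text{ if }\|\psi\|_2\ge C_1\lambda^s .
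\end{equation}

\paragraph{Cell probabilities.}
If $M<\infty$, Lemma \ref{lem:conc} applies with $\mu=MN\lambda^d$ and $v=MN^2\lambda^d$. If $M=\infty$, we control $q$ through the equation $\nabla q=\sP q-\psi$, in the spirit of regularity theory for stationary Fokker--Planck equations \citep{bkrs15}.

\begin{lemma}\label{lem:mass}
Every $q$ in the class \eqref{eq:class} has $\|\psi\|_2\lesssim1$. If $\nu>d$, then for $\lambda\le1$, with constants free of $M$,
\[
\|q\|_2\lesssim1,\qquad\sum_jq_j^2\lesssim\lambda^d,\qquad\max_jq_j\lesssim\lambda^d+\lambda^{1+d/2}\|\psi\|_2 .
\]
For $q=p$ the constants depend only on $d,\nu,L$.
\end{lemma}

\begin{proof}
We have $\widehat\psi(\xi)=\E_Q[(\sP(X)-i\xi)e^{-i\xi^\top X}]$, so $|\widehat\psi|\le L+1$ on the unit ball. Together with $[\psi]_s\le R$, this gives $[\psi]_{s'}\lesssim1$ for $0\le s'\le s$. The case $s'=0$ is the first claim.

If $\nu=\infty$, replace it by $d+1$. Let $g_h$ be the $\mathcal N(0,h^2I)$ density. For $a\in\{2,\infty\}$, put $\Theta_a=\|q*g_\lambda\|_a<\infty$. The heat equation gives
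\[
\partial_h(q*g_h)=\sum_{l=1}^d(\sP q-\psi)_l*(h\,\partial_lg_h),
\]
and $|h\nabla g_h|\le Cg_{2h}$. Let $\lambda\le h\le1$. Then $\|g_{2h}\|_a\le h^{-d}$ and $\|q*g_{2h}\|_a\le\Theta_a$, so H\"older's inequality gives
\[
\big\|(|\sP|q)*g_{2h}\big\|_a\le\big\|(|\sP|^\nu q)*g_{2h}\big\|_a^{1/\nu}\,\|q*g_{2h}\|_a^{1-1/\nu}\le Lh^{-d/\nu}\Theta_a^{1-1/\nu}.
\]
Integrating over $h\in[\lambda,1]$ and using $\nu>d$,
\[
\Theta_a\le1+C\Theta_a^{1-1/\nu}+\mathcal I_a,\qquad
\mathcal I_a=\int_\lambda^1\Big\|\sum_l\psi_l*(h\,\partial_lg_h)\Big\|_a\dd h .
\]
Young's inequality now yields $\Theta_a\lesssim1+\mathcal I_a$. Note that $\mathcal I_a=0$ for $q=p$.

As $\|h\nabla g_h\|_1\lesssim1$, we have $\mathcal I_2\lesssim\|\psi\|_2\lesssim1$. Letting $\lambda\to0$ gives $\|q\|_2\lesssim1$, and $\sum_jq_j^2\le\lambda^d\|q\|_2^2$ by Cauchy--Schwarz.

For $0\le s'\le\min(s,1)$, Fourier inversion and Cauchy--Schwarz bound the integrand of $\mathcal I_\infty$ by
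\[
C[\psi]_{s'}\Big(\int h^2|\xi|^{2-2s'}e^{-h^2|\xi|^2}\dd\xi\Big)^{1/2}\lesssim[\psi]_{s'}\,h^{s'-d/2}.
\]
For $d\le2$, the choice $s'=\min(s,1)$ gives $\mathcal I_\infty\lesssim1$. For $d\ge3$, the choice $s'=0$ gives $\mathcal I_\infty\lesssim\lambda^{1-d/2}\|\psi\|_2$. Finally, $q*g_\lambda\gtrsim\lambda^{-d}q_j$ on $I_j$, so $q_j\lesssim\lambda^d\Theta_\infty$.
\end{proof}

\subsection{Proof of privacy, level and L2 separation}\label{app:upper}

\paragraph{Sensitivity.}
Replacing one pair changes the vectors $S_j$ by at most $2$ in total norm, and $\sum_i|G_i|^2$ by at most $1$. The map $z\mapsto\min(|z|^2,b^2)$ is $2b$-Lipschitz and $b\ge1$. Hence $\Uc_b/b$ changes by at most $5$.

Now add one pair to a cell that holds $n\ge1$ pairs. The new terms of $U_j$ contribute at most $2n\min(1,\Delta/(n+1))\le2\Delta$ in absolute value to $\Uw_\Delta$. The weight of the $n(n-1)$ old terms changes by at most $\Delta/(n(n+1))$. Adding a pair to an empty cell changes nothing. An insertion or deletion thus changes $\Uw_\Delta$ by at most $3\Delta$, and a replacement by at most $6\Delta$. It follows that $T$ is $1$-Lipschitz for $\dH$.

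\paragraph{Privacy.}
On $(0,2H)$ we have $F'=\varepsilon(\min(F,1-F)+\delta_\varepsilon)$, and $F$ is constant on either side of this interval. So $\log(F+\delta_\varepsilon)$ and $\log(1-F+\delta_\varepsilon)$ are $\varepsilon$-Lipschitz, which gives \eqref{eq:dp}.

\paragraph{Level.}
Under the null, $D\le N\lambda^\nu$, and we may take $\mu\lesssim N\lambda^d$ and $v\lesssim N^2\lambda^d$. Apply Lemma \ref{lem:conc} at each bandwidth with $x=t_\Lambda+1$. Outside an event of probability $2e^{-t-1}$, the clean data satisfy, for all $\lambda\in\Lambda$,
\[
\max\big\{U,\ \max_j|S_j|^2\big\}\le C(\tau_\lambda+u^2),\qquad\Uw_\Delta\le C(\tau_\lambda+u),
\]
the second bound being needed only if $M<\infty$. Here $C$ depends only on $d,L,M,\nu$. Fix $C_0\ge\max(400,4C)$. Since $\Uc_b\le U$, we get $T\le0$ on the clean data, and so $T-r\le0$ on the corrupted data. The type I error is at most $2e^{-t-1}+F(0)\le2e^{-t}\le\alpha$.

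\paragraph{Two power conditions.}
If $T\ge2m$ on the clean data, then $T-r\ge2m-2r>2H$ on the corrupted data, and the test rejects with probability at least $1-e^{-t}$. It is therefore enough that the clean data give $T\ge2m$ with probability at least $1-e^{-t}$.

Suppose $U\ge b^2$. Either some $|S_j|$ exceeds $b$, or $\Uc_b=U$. In both cases $\Tc_\lambda\ge b/10\ge2m$. Likewise, $\Tw_\lambda\ge2m$ as soon as $\Uw_\Delta\ge C_0(\tau_\lambda+u)+12m\Delta$. For $M<\infty$, Lemma \ref{lem:conc} thus gives power $1-\beta$ if, at some $\lambda\in\Lambda$, one of the following holds with $C$ large:
\begin{align}
D^2&\ge C(\tau_\lambda+u^2+m^2),\label{eq:A}\\
D^2&\ge C(\tau_\lambda+u+m+mN\lambda^d).\label{eq:B}
\end{align}
Condition \eqref{eq:A} also suffices for $M=\infty$, provided $\|\psi\|_2\ge C_1\lambda^s$. Indeed, Lemma \ref{lem:mass} and \eqref{eq:signal} then allow $v\lesssim N^2\lambda^d$ and $\mu\lesssim N\lambda^d+D$. Lemma \ref{lem:conc}(b) gives
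\[
U\ge D^2/16-C(\tau_\lambda+u^2+uD)\ge D^2/32-C'(\tau_\lambda+u^2).
\]

\paragraph{Optimal bandwidth.}
For $\Lambda=\{\ls\}$ take $\lambda=\ls$. For $\Lambda=\Lambda_N$, replace $t$ by $t_\Lambda$ in the first term of \eqref{eq:ls}. The resulting $\ls$ lies in $[N^{-2/d},1]$, so we can take $\lambda\in\Lambda_N\cap[\ls,2\ls]$. In both cases $t_\Lambda\lesssim t+\log\log N$ and $u\lesssim t+\log N$.

Let $\Omega=N^2\lambda^{2\sigma+d}$. If $\|\psi\|_2\ge A\lambda^s$ with $A\ge C_1$, then $D^2\gtrsim A^2\Omega$ by \eqref{eq:signal}. As $A$ can be taken large, it remains to show that the right side of \eqref{eq:A} or of \eqref{eq:B} is $\lesssim\Omega$.

The first two terms of \eqref{eq:ls} give $\Omega\ge N\sqrt{t_\Lambda\lambda^d}$ and $\Omega\ge tN\lambda^d$. The moment condition gives $\Omega\ge N^2\lambda^{2\nu}$. Since $\lambda\ge N^{-2/(4\sigma+d)}$,
\[
N\lambda^{2\sigma}\ge N^{d/(4\sigma+d)}\gtrsim\log N,\qquad\Omega\ge N^{4\sigma/(4\sigma+d)}\gtrsim\log^2N .
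\]
Hence $\tau_\lambda+\log^2N\lesssim\Omega$. There are two cases.
\begin{itemize}
\item If $d\le2\sigma$, the third term of \eqref{eq:ls} gives $\Omega\ge m^2$. Also $\Omega\ge(N\lambda^{2\sigma})^2\ge t^2$. This gives \eqref{eq:A}.
\item If $d>2\sigma$, the third and fourth terms give $\Omega\ge mN\lambda^d$ and $\Omega\ge m$. Also $\Omega\ge N^2\lambda^{4\sigma+d}\ge t$. This gives \eqref{eq:B}.
\end{itemize}
The upper bounds of Theorems \ref{thm:main}, \ref{thm:adapt} and \ref{thm:two} follow. For Theorem \ref{thm:unb}, use the single bandwidth $\lambda=\max\{\ls,(\bar m/N)^{2/(2\sigma+d)}\}$. Then $\Omega\ge\bar m^2$, and \eqref{eq:A} holds in every dimension. \qed

\subsection{Proof of the L2 lower bounds}\label{app:lower}

We combine the random perturbations of \citet{ing87} with the coupling method of \citet{asz18,asz21}.

\begin{lemma}\label{lem:obs}
Suppose a test satisfies the constraints, has level $\alpha$, and has power $1-\beta$ against each of finitely many alternatives. Let $\PP_0$ be a null law of the dataset, and $\PP_1$ a mixture of its laws under these alternatives. Then
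\begin{itemize}
\item[(a)] $\max\{\KL(\PP_1\|\PP_0),\KL(\PP_0\|\PP_1)\}\ge t/3$;
\item[(b)] every coupling $(\X,\X')$ of $\PP_0$ and $\PP_1$ has $\E\,\dH(\X,\X')\ge m/60$.
\end{itemize}
\end{lemma}

\begin{proof}
Exchanging the two laws and replacing $\Phi$ by $1-\Phi$ if necessary, assume $\alpha\le\beta$. Then $e^{-t}=\alpha/2$. Data processing gives $\KL(\PP_1\|\PP_0)\ge\frac78\log(1/\alpha)-\log2\ge t/3$, which is (a).

For (b), consider the adversary who replaces $\X$ by $\X'$ whenever $\dH(\X,\X')\le r$. Robustness gives $\alpha\ge1-\beta-\PP(\dH>r)$. Hence $\E\,\dH\ge\frac34(r+1)$.

By Markov's inequality, the event $\{\Phi(\X)\le3\alpha,\ \Phi(\X')\ge1/2\}$ has probability at least $1-\frac13-\frac14=\frac5{12}$. For a private test, iterating \eqref{eq:dp} shows that on this event
\[
\varepsilon\,\dH\ge\int_{3\alpha}^{1/2}\frac{\dd z}{z+\delta_\varepsilon}\ge\frac1{21}\int_{\alpha/2}^{1/2}\frac{\dd z}{z+\delta_\varepsilon}=\frac{\varepsilon H}{21}.
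\]
The middle step holds because the integral over $[\alpha/2,3\alpha]$ is at most $20$ times that over $[3\alpha,4\alpha]$, and $4\alpha\le1/2$. Thus $\E\,\dH\ge5H/252$. The two bounds together give (b).
\end{proof}

\paragraph{Alternatives.}
For goodness of fit, fix a closed cube inside the ball of (S). In the other frameworks, let $p$ be the uniform density on $[0,1]^d$ and use that cube. For two samples, the larger sample is drawn from $p$ and left uncorrupted, so it acts as auxiliary randomness.

Let $\omega\in C_c^\infty((0,1)^d)$ be a nonzero product of univariate functions with integral zero, with $|\omega|\le1$. For small $\lambda$, take $K$ disjoint subcubes $A_j$ of side $\lambda$, with total volume $V=K\lambda^d\ge\lambda^{2\sigma}$. Let $\omega_j$ be $\omega$ translated and dilated to $A_j$. For $\zeta\in\{\pm1\}^K$ and a small constant $\kappa$, put
\begin{equation}\label{eq:alt}
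q_\zeta=p+h_\zeta,\qquad h_\zeta=a\sum_{j=1}^K\zeta_j\omega_j,\qquad a=\kappa\lambda^\sigma/\sqrt V\le\kappa .
\end{equation}
For small $\kappa$ we have $|h_\zeta|/p\le\bar a:=Ca\le1/2$. So $q_\zeta$ is a density with $q_\zeta\le2p$, and it satisfies the density and moment bounds of the class.

For goodness of fit, $\psi=\sP h_\zeta-\nabla h_\zeta$, and the gradient dominates in $L^2$ when $\lambda$ is small. Otherwise $\psi=\pm h_\zeta$; for independence this holds because the marginals of $q_\zeta$ are uniform. In every case
\[
\|\psi\|_2\asymp a\lambda^{-\gamma}\sqrt V=\kappa\lambda^s .
\]
The derivatives of $\psi$ of order $n=\lceil s\rceil$ are $O(a\lambda^{-\gamma-n})$ and vanish outside a set of volume $V$. By H\"older's inequality, $[\psi]_s\le[\psi]_n^{s/n}\|\psi\|_2^{1-s/n}\lesssim\kappa$. We fix $\kappa$ so that $[\psi]_s\le R$. Let $\PP_0$ be the law of $N$ observations from $p$, and $\PP_1$ the uniform mixture over $\zeta$ of their laws under $q_\zeta$.

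\paragraph{Divergences and couplings.}
Write $\KL_{\max}$ for the larger of the two Kullback--Leibler divergences between two laws. Bounding each divergence by the corresponding $\chi^2$-divergence, and using convexity, gives $\KL_{\max}(\PP_0,\PP_1)\le2N\bar a^2$.

For a second bound, record which cube $A_j$, if any, contains each observation. These labels have the same law under $p$ and under every $q_\zeta$. Given the labels, the cubes are therefore independent under both $\PP_0$ and $\PP_1$. A cube with $n$ observations has likelihood ratio
\[
\mathcal L=\tfrac12\prod_{i=1}^n(1+f(X_i))+\tfrac12\prod_{i=1}^n(1-f(X_i)),\qquad f=a\omega_j/p,
\]
where $|f|\le\bar a$ and $f$ is centred under the conditional null law. If $n\le1$, then $\mathcal L=1$. If $n\bar a^2\le1$, then
\[
\E_0(\mathcal L-1)^2\le\cosh(n\bar a^2)-1\le n^2\bar a^4,\qquad\mathcal L\ge(1-\bar a^2)^{n/2}\ge1/e,
\]
the second bound coming from the arithmetic--geometric mean inequality. Both $\chi^2$-divergences are then at most $en^2\bar a^4$. If $n\bar a^2>1$, convexity gives $\KL_{\max}\le2n\bar a^2\le2n^2\bar a^4$. So in all cases the cube has $\KL_{\max}\le6n(n-1)\bar a^4$. The counts satisfy $\E\,n_j(n_j-1)\lesssim N^2\lambda^{2d}$, and summing over cubes gives
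\begin{equation}\label{eq:KL}
\KL_{\max}(\PP_0,\PP_1)\lesssim\min\{N^2\lambda^dVa^4,\ Na^2\}.
\end{equation}

Now couple the two datasets by giving them the same labels and the same observations outside the cubes, and by using a maximal coupling within each cube. By Pinsker's inequality, a cube with $n$ observations contributes at most $n\sqrt{3n(n-1)}\,\bar a^2\lesssim n(n-1)a^2$ to the expected distance. Alternatively, draw $\zeta$ and couple the observations one at a time, at expected distance $N\|h_\zeta\|_1/2$. The better of these couplings has
\begin{equation}\label{eq:coup}
\E\,\dH(\X,\X')\lesssim\min\{N^2\lambda^dVa^2,\ NaV\}.
\end{equation}

\paragraph{The four terms.}
Let $\lambda=c\ls$ with $c$ small. First take $K\asymp\lambda^{-d}$, so that $V\asymp1$ and $a\asymp\lambda^\sigma$. Then \eqref{eq:KL} and \eqref{eq:coup} give
\[
\KL_{\max}\lesssim\min\{N^2\lambda^{4\sigma+d},N\lambda^{2\sigma}\},\qquad\E\,\dH\lesssim N^2\lambda^{2\sigma+d}.
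\]
If $\ls$ equals the first or second term of \eqref{eq:ls}, then $\KL_{\max}<t/3$ for small $c$. If it equals the fourth, then $\E\,\dH<m/60$.

If $\ls$ equals the third term, take $K=\lceil\lambda^{2\sigma-d}\rceil$ instead. These cubes fit when $\lambda$ is small, and $V\asymp\lambda^{\min(d,2\sigma)}$. By \eqref{eq:coup}, $\E\,\dH\lesssim N\lambda^{\sigma+\min(d,2\sigma)/2}$, which is again below $m/60$ for small $c$.

In each case, Lemma \ref{lem:obs} shows that no level $\alpha$ test satisfying the constraints has power $1-\beta$ against all $q_\zeta$. Hence $\rho^*\gtrsim\ls^s$. This completes the proof of the rates in Theorems \ref{thm:main} and \ref{thm:two}. The argument is valid for all $\nu\ge1$ and $M\le\infty$. \qed

\subsection{Proof of the adaptive lower bound}\label{app:adapt}

Let $z=\log\log N$. Let $\mathcal S$ be the set of integers $\ell$ such that $2^{-\ell}=(\sqrt z/N)^{2/(4(s_\ell+\gamma)+d)}$ for some $s_\ell\in[s_0,s_1]$. Then $|\mathcal S|\asymp\log N$. For each $\ell\in\mathcal S$, use \eqref{eq:alt} with smoothness $s_\ell$, bandwidth $2^{-\ell}$ and $V\asymp1$. All constants can be taken uniform over $[s_0,s_1]$. These alternatives have the required separation, and their amplitudes satisfy $Na_\ell^2\lesssim\kappa^2\sqrt z\,2^{\ell d/2}$.

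Let $\mathcal L_\ell$ be the likelihood ratio of the corresponding mixture. Take $\ell\le\ell'$ with independent signs $\zeta,\zeta'$, and mark objects at scale $\ell'$ with a prime. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
\[
\E_0[\mathcal L_\ell\mathcal L_{\ell'}]=\E_{\zeta,\zeta'}\Big(1+\int\frac{h_\zeta h'_{\zeta'}}{p}\Big)^N
\le\E_\zeta\exp\bigg(\frac{N^2a_{\ell'}^2}{2}\sum_j\Big(\int\frac{h_\zeta\,\omega_j'}{p}\Big)^2\bigg).
\]
The sum has $O(2^{\ell'd})$ terms, each $O(a_\ell^22^{-2\ell'd})$. Therefore
\[
\E_0[\mathcal L_\ell\mathcal L_{\ell'}]\le\exp\big(C\kappa^4z\,2^{-(\ell'-\ell)d/2}\big).
\]
Choose $\kappa$ with $C\kappa^4\le1/2$, and let $\bar{\mathcal L}$ be the average of the $\mathcal L_\ell$. In $\E_0\bar{\mathcal L}^2$, the pairs with $|\ell-\ell'|\le z$ contribute $O(z/\sqrt{\log N})$. The other pairs contribute at most $\exp(z2^{-z/2})$. So $\E_0\bar{\mathcal L}^2\to1$, and the averaged mixture approaches $\PP_0$ in total variation. A test as in Theorem \ref{thm:adapt} would force this distance to be at least $3/4$. The argument applies to all three frameworks. \qed

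\subsection{Proofs for unbounded densities and unbounded scores}\label{app:spike}

\paragraph{Spikes.}
Let $\chi$ be a $C^\infty$ density supported in the unit ball, and let $\chi_\lambda(x)=\lambda^{-d}\chi((x-x_0)/\lambda)$. Consider
\[
q=(1-w)p+w\chi_\lambda,\qquad\text{for which}\qquad\psi=w(\sP\chi_\lambda-\nabla\chi_\lambda).
\]
Suppose $\beta\le\alpha$ and $Nw<\bar m/60$. Then no level $\alpha$ test satisfying the constraints has power $1-\beta$ against $q$. If $\bar m=m$, this follows from Lemma \ref{lem:obs}(b), since some coupling has $\E\,\dH\le Nw$. If $\bar m=t$, the inequality $q\ge(1-w)p$ makes the type II error at least $\frac78(1-w)^N\ge\frac78e^{-t/30}>2e^{-t}=\beta$.

\paragraph{Lower bound of Theorem \ref{thm:unb}.}
Appendix \ref{app:lower} gives $\rho^*\gtrsim\ls^s$. This settles the case $d\le2\sigma$, where the other term is at most $\ls^s$. For $\beta\le\alpha$, take $x_0$ at the centre of the ball of (S), $\lambda=c(\bar m/N)^{2/(2\sigma+d)}$ and $w=\kappa\lambda^{\sigma+d/2}$. The scaling argument used for \eqref{eq:alt} gives $\|\psi\|_2\asymp\kappa\lambda^s$ and $[\psi]_s\lesssim\kappa$. For finite $\nu$ we have $\E_Q|\sP|^\nu\le(L/2)^\nu+Cw$, and for $\nu=\infty$ the moment bound is automatic. So for small $\kappa$ and $c$, the spike lies in the class and $Nw<\bar m/60$. \qed

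\paragraph{Lower bound of Theorem \ref{thm:gauss}.}
Write $\vartheta=(1-1/\nu)/(s+d/2)$. Again $\rho^*\gtrsim\ls^s$. If $\nu\ge s+1+d/2$, then $\vartheta\ge2/(2\sigma+d)$, and $(\bar m/N)^\vartheta\le\ls$ because $d\le2\sigma$. Suppose then that $\nu<s+1+d/2$, which is equivalent to $\vartheta<1/\nu$. Take
\[
w=c\bar m/N,\qquad\lambda=w^\vartheta,\qquad|x_0|=\kappa w^{-1/\nu}.
\]
For fixed $\kappa$, both $|x_0|$ and $\lambda|x_0|$ tend to infinity as $c\to0$, uniformly over $\bar m\le N$. Since $\sP(x)=-x$,
\[
\psi(x_0+\lambda y)=-\frac{w|x_0|}{\lambda^d}\Big(\frac{x_0}{|x_0|}\chi(y)+\frac{\lambda y\chi(y)}{|x_0|}+\frac{\nabla\chi(y)}{\lambda|x_0|}\Big).
\]
The last two terms in the bracket tend to zero in every $C^n$ norm, and $w|x_0|\lambda^{-d/2}=\kappa\lambda^s$. Thus $\|\psi\|_2\asymp\kappa\lambda^s$ and $[\psi]_s\lesssim\kappa$. Next, $\E_Q|X|^\nu\le(L/2)^\nu+(2\kappa)^\nu$. As $s\ge d/2$, the height of the spike is of order $w\lambda^{-d}\le w\lambda^{-s-d/2}=w^{1/\nu}$. Choosing first $\kappa$ and then $c$ small puts $q$ in the class with $Nw<\bar m/60$. Hence $\rho^*\gtrsim(\bar m/N)^{\vartheta s}$. \qed

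\paragraph{Upper bound of Theorem \ref{thm:gauss}.}
For $\nu=1$ the claim is $\rho^*\lesssim1$, which holds because $\|\psi\|_2\lesssim1$ on the class (Lemma \ref{lem:mass}). For $\nu>1$, put
\[
\lambda=\max\{\ls,(\bar m/N)^\vartheta\},\qquad\nu_0=\max\{s+1+d/2,\ 1/\vartheta\},\qquad L_0=\|\sP\|_{L^{\nu_0}(P)} .
\]
Run the cell test with $\Lambda=\{\lambda\}$ and with $(\nu_0,L_0)$ in place of $(\nu,L)$. Include in the maximum that defines $T$ the further $1$-Lipschitz statistic
\[
T^{\rm tail}=n_{\rm tail}-C_0(t+N\lambda^{\nu_0}),\qquad n_{\rm tail}=\#\{i:\lambda|X_i|>L_0\}.
\]
Let $\pi_Q=Q(\lambda|X|>L_0)$. By Bernstein's inequality, $|n_{\rm tail}-N\pi_Q|\le N\pi_Q/2+Ct$ outside an event of probability $e^{-t}/4$. Markov's inequality gives $\pi_P\le\lambda^{\nu_0}$. As $2/e+1/4<1$, the proof of the level is unchanged once $C_0$ is large enough. The proof of privacy is also unchanged.

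If $\pi_Q\ge C(\bar m/N+\lambda^{\nu_0})$ with $C$ large, then $T^{\rm tail}\ge2m$ with probability at least $1-e^{-t}$, which gives power $1-\beta$. Otherwise $\pi_Q\lesssim\lambda^{1/\vartheta}$. By H\"older's inequality, the clipping error in \eqref{eq:clip} then satisfies
\[
\sum_j|e_j|\lesssim\lambda\,\E_Q\big[|X|\bm1(\lambda|X|>L_0)\big]\le\lambda L\,\pi_Q^{1-1/\nu}\lesssim\lambda^{1+s+d/2}.
\]
So the second part of \eqref{eq:signal} holds, and the power analysis of Appendix \ref{app:upper} gives separation $C\lambda^s$. \qed

\subsection{Proof of wild bootstrap L2 separation}\label{app:wild}

By Bochner's theorem $\widehat{\mathsf K}\ge0$, and $\int(1+|\xi|^2)\widehat{\mathsf K}<\infty$ because $\mathsf K$ is $C^2$. The Stein kernel is therefore
\[
h(x,y)=(2\pi)^{-d}\int\widehat{\mathsf K}(\lambda\xi)\,(\sP(x)+i\xi)^\top(\sP(y)-i\xi)\,e^{i\xi^\top(x-y)}\,\dd\xi .
\]
It is bounded and positive definite. As $\widehat{\mathsf K}$ is bounded below near the origin, Fubini's theorem gives, for independent $X,X'\sim Q$,
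\[
\KSD^2=\E\,h(X,X')=(2\pi)^{-d}\int\widehat{\mathsf K}(\lambda\xi)|\widehat\psi(\xi)|^2\dd\xi\ge c\big(\|\psi\|_2^2-C\lambda^{2s}\big).
\]
The score is bounded, so $|h(x,y)|\le\lambda^{-d-2}\bar{\mathsf K}((x-y)/\lambda)$ for a fixed $\bar{\mathsf K}\in L^2$. Young's convolution inequality and Lemma \ref{lem:mass} give $\E h^2\lesssim\lambda^{-d-4}\|q\|_2^2\lesssim\lambda^{-d-4}$. By the choice of $\lambda$,
\[
\varsigma:=(\E h^2)^{1/2}/N\lesssim\lambda^{2s}.
\]
Write $h(x,y)=\langle\Gamma(x),\Gamma(y)\rangle$ in a Hilbert space. The operator $\E[\Gamma\otimes\Gamma]$ has Hilbert--Schmidt norm $(\E h^2)^{1/2}$, so $\E\langle\Gamma(X),\E\Gamma\rangle^2\le\KSD^2(\E h^2)^{1/2}$. By Hoeffding's variance formula, the U-statistic $\widehat U$ has variance $\lesssim\KSD^2\varsigma+\varsigma^2$. Each wild bootstrap statistic has second moment $2\E h^2/(N(N-1))\le4\varsigma^2$.

The test rejects when at most $\alpha(B+1)-1$ bootstrap statistics are greater than or equal to $\widehat U$. If it does not reject, then either $\widehat U\le\KSD^2/2$, or at least $\alpha B/2$ bootstrap statistics exceed $\KSD^2/2$. By the inequalities of Chebyshev and Markov, the type II error is at most
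\[
C\Big(\frac{\varsigma}{\KSD^2}+\frac{\varsigma^2}{\alpha\,\KSD^4}\Big).
\]
This is below $\beta$ when $\|\psi\|_2\ge C_{\alpha,\beta}\lambda^s$. \qed

\end{document}
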